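# A Tracy–Widom law for residual spikes: comparing two populations with many large perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariétan and Morgenthaler test the equality of two $m\times m$ covariance matrices through the residual spikes, the extreme eigenvalues of the ratio of two filtered estimators. Their null approximation concerns a fixed number $k$ of large perturbations. We find the null law throughout the range $1\le k\le\kappa_0m$, where $\kappa_0>0$ is a constant. The noise may have any bounded, nondegenerate spectrum, and the perturbations may have any ratios and multiplicities. After a centring and a scaling computed from the observed bulk eigenvalues, the largest residual spikes are asymptotically distributed as the largest eigenvalues of a $k\times k$ Gaussian orthogonal matrix. In particular, the Tracy–Widom law holds whenever $k\to\infty$, even for $k$ proportional to $m$.

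## 1. Introduction

Random matrix theory supplies null distributions for several classical tests in high dimension. For the comparison of two covariance matrices, the largest root of the Fisher matrix has a Tracy–Widom limit (Johnstone, 2008; Han, Pan and Zhang, 2016). These results assume independent observations, which many data sets do not offer.

Mariétan and Morgenthaler (2020a,b,c) replace independence by rotation invariance of the noise and leave its spectrum free. Their statistic keeps the $k$ leading eigenvectors of each sample. The main theorem of their third paper, which we call MM, approximates its extreme eigenvalues by those of $k\times k$ matrices with uncorrelated entries. There $k$ is fixed, the perturbations are proportional to one parameter $\theta\gg\sqrt m$, and the proof needs them to be distinct. Normality of the entries is left open, and the constants involve unobserved spectra.

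Other two-sample tests for spiked models use a fixed number of leading eigenvalues or eigenvectors (Zhang et al., 2022; Fan et al., 2024; Lam, Dörnemann and Dette, 2025; Xu, Wen and Feng, 2026). For one sample, Bao et al. (2022) treat multiple spikes, and Ding and Ji (2023) give convergence rates under invariant noise. None of these papers gives the law of the residual spikes.

This paper finds that law when $k$ may be as large as a constant fraction of $m$. A Gaussian approximation of the matrix entries is then far too coarse. We reduce the problem to a $k\times k$ matrix whose law is nearly log-concave, and we locate its spectral edge from the Laplace transform of a single diagonal entry.

Section 2 defines the statistic and states the main result, Theorem 2.1. Section 3 describes the resulting test. The proofs are in Appendix A.

## 2. Test statistic

The symbol $\bullet$ stands for either group, $X$ or $Y$. We fix $b>1$ and work under the null hypothesis.

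**Assumption 2.1.** We observe $\hat\Sigma_\bullet=P^{1/2}W_\bullet P^{1/2}$, where $W_\bullet=O_\bullet\Lambda_\bullet O_\bullet^t$ and $O_X,O_Y$ are independent Haar orthogonal matrices. The matrices $\Lambda_\bullet$ are deterministic and diagonal. With $M_{j,\bullet}=m^{-1}\operatorname{Tr}\Lambda_\bullet^j$,
$$0\preceq\Lambda_\bullet\preceq bI,\qquad M_{1,\bullet}=1,\qquad M_{2,\bullet}\ge1+1/b .$$
The perturbation is $P=I_m+\sum_{s=1}^k(\theta_s-1)u_su_s^t$, with orthonormal $u_s$.

All of these objects may vary with $m$. Random spectra are covered by conditioning, as in MM. We write
$$\theta=\min_s\theta_s,\quad n=m-k,\quad\kappa=\frac kn,\quad M_2=\frac{M_{2,X}+M_{2,Y}}2,\quad\lambda^+=M_2+\sqrt{M_2^2-1}.$$
The $j$th largest eigenvalue of a matrix is $\lambda_j(\cdot)$.

**Definition 2.1** (MM). Let $(\hat\theta_s,\hat u_s)_{s\le k}$ be the leading eigenpairs of $\hat\Sigma_\bullet$, and let $\hat\nu_\bullet$ be the empirical distribution of its other $n$ eigenvalues. The **filtered estimator** is
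$$\hat{\hat\Sigma}_\bullet=I_m+\sum_{s=1}^k(\hat{\hat\theta}_s-1)\hat u_s\hat u_s^t,\qquad\frac1{\hat{\hat\theta}_s-1}=\int\frac{\ell}{\hat\theta_s-\ell}\,d\hat\nu_\bullet(\ell).$$
Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ be the eigenvalues of $\hat{\hat\Sigma}_X^{-1/2}\hat{\hat\Sigma}_Y\hat{\hat\Sigma}_X^{-1/2}$. Those different from $1$ are the **residual spikes**.

### 2.1. Null distribution

The centring comes from five scalar equations. Let $\nu=(\nu_X,\nu_Y)$ be a pair of probability measures on $[0,b]$ with means $\tau_X,\tau_Y$. For $x>1$ and $y=(\alpha_X,\beta_X,\alpha_Y,\beta_Y,\rho)$, put $v_\bullet=(\beta_\bullet/\alpha_\bullet^2-1)^{1/2}$ and
$$q(x,y)=v_X^2+v_Y^2-2\rho v_Xv_Y+\Big(1-\frac1x\Big)\frac{\tau_X}{\alpha_X}-(x-1)\frac{\tau_Y}{\alpha_Y}.$$
For $t\ge0$, consider the system
$$\alpha_\bullet=\int\ell\,p_\bullet\,d\nu_\bullet,\qquad\beta_\bullet=\int\ell^2p_\bullet\,d\nu_\bullet,\qquad\rho=\frac t2(1-\rho^2)\,\partial_\rho q,\tag{2.1}$$
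where
$$\frac1{p_\bullet(\ell)}=1-t\big[(\ell-\alpha_\bullet)\,\partial_{\alpha_\bullet}q+(\ell^2-\beta_\bullet)\,\partial_{\beta_\bullet}q\big].$$
At $t=0$ the solution is explicit. Let $y(x,t)$ be the branch that starts there.

**Definition 2.2.** Set
$$\mathcal R(x,t)=q(x,y(x,t)),\qquad Z(x,t)=\mathcal R(x,t)+\kappa/t .$$
Let $(\mu,t_*)$ be the solution of $Z=\partial_tZ=0$ near $(\lambda^+,0)$ with $t_*>0$, and let
$$\sigma=\frac{\big(\tfrac12\partial_t^2Z(\mu,t_*)\big)^{1/3}}{n^{2/3}\,|\partial_xZ(\mu,t_*)|}.$$
The **estimated centring and scale** $\hat\mu,\hat\sigma$ are these numbers for $\nu=(\hat\nu_X,\hat\nu_Y)$.

Lemma A.1 shows that they are well defined and that $\hat\sigma\asymp m^{-1/2}k^{-1/6}$.

Let $G$ be a $k\times k$ matrix from the Gaussian orthogonal ensemble (GOE), with density proportional to $e^{-k\operatorname{Tr}G^2/4}$. Put $\mathfrak a_j^{(k)}=k^{2/3}(\lambda_j(G)-2)$. As $k\to\infty$, these variables converge jointly in law to the Airy$_1$ points $\mathfrak a_1>\mathfrak a_2>\cdots$. The law of $\mathfrak a_1$ is the Tracy–Widom law $\mathrm{TW}_1$.

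**Theorem 2.1.** *There is $\kappa_0=\kappa_0(b)>0$ with the following property. Fix $r\ge1$. Suppose that Assumption 2.1 holds, that $m\to\infty$, and that*
$$r\le k\le\kappa_0m,\qquad\frac{\theta}{m^{1/2}k^{1/6}}\to\infty .$$
*Then*
$$\sup_{w\in\mathbb R^r}\left|\mathbb P\Big(\frac{\hat\lambda_j-\hat\mu}{\hat\sigma}\le w_j,\ j\le r\Big)-\mathbb P\big(\mathfrak a_j^{(k)}\le w_j,\ j\le r\big)\right|\longrightarrow0 .$$
*In particular, if $k\to\infty$, then $(\hat\lambda_1-\hat\mu)/\hat\sigma$ converges in law to $\mathrm{TW}_1$. The same statements hold for $1/\hat\lambda_{m+1-j}$, with the constants $\hat\mu',\hat\sigma'$ obtained by exchanging $X$ and $Y$.*

**Remark 2.1.** No upper bound, separation or proportionality is imposed on the $\theta_s$. For bounded $k$, the condition on $\theta$ is that of MM.

**Special case.** The expansions in Lemma A.1 give
$$\hat\mu=\lambda^++2\sigma_0\sqrt\kappa+O(\kappa),\qquad\hat\sigma=\sigma_0m^{-1/2}k^{-1/6}\big(1+O(\sqrt\kappa)\big).$$
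Here, with $V_\bullet(d)=M_{4,\bullet}-M_{2,\bullet}^2-2d(M_{3,\bullet}-M_{2,\bullet})+d^2(M_{2,\bullet}-1)$,
$$\sigma_0^2=\frac{V_X(2M_{2,X}+1-1/\lambda^+)+V_Y(2M_{2,Y}+1-\lambda^+)+2(M_{2,X}-1)(M_{2,Y}-1)}{(1-(\lambda^+)^{-2})^2}.$$
For fixed $k$, the variables $\sqrt m(\hat\lambda_j-\lambda^+)/\sigma_0$, $j\le k$, therefore converge to the eigenvalues of $\sqrt k\,G$. This is the Gaussian form anticipated in MM.

### 2.2. Discussion

An error of order $\kappa^{j/2}$ is as large as $\hat\sigma$ when $k\asymp m^{(3j-3)/(3j+1)}$. A first-order approximation with error $k/m$ thus says nothing about the fluctuations once $k$ reaches $m^{3/7}$. An expansion of any finite order stops at a power of $m$ below one. Definition 2.2 accounts for all orders at once.

The correction matters at moderate sizes. For normal data with $m=100$, two samples of size $100$ and $k=10$, MM report a simulated mean and standard deviation of $(6.29,0.71)$ for $\hat\lambda_1$. Their approximation gives $(5.64,0.40)$. Definition 2.2, with Marchenko–Pastur laws of ratio one, gives $\mu\approx7.32$ and $\sigma\approx0.61$. With $\mathrm{TW}_1$ this yields about $(6.6,0.77)$. This is only an illustration, since we have not computed $\kappa_0$.

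## 3. An application

Given $k$ and a level $\alpha$, the theorem leads to the following test.

1. Compute the two filtered estimators and the extreme residual spikes $\hat\lambda_1,\hat\lambda_m$.
2. Solve (2.1) by iteration, using the observed bulk eigenvalues. Deduce $\hat\mu,\hat\sigma,\hat\mu',\hat\sigma'$.
3. Let $w$ be the $(1-\alpha/2)$-quantile of $\mathfrak a_1^{(k)}$.
4. Reject equality if $\hat\lambda_1>\hat\mu+\hat\sigma w$ or $1/\hat\lambda_m>\hat\mu'+\hat\sigma'w$.

Under the hypotheses of Theorem 2.1, each of the two events in step 4 has probability tending to $\alpha/2$. The asymptotic level is therefore at most $\alpha$.

### 3.1. Conclusion

One calibration, computed from the data, is valid from a single perturbation up to a number proportional to the dimension. The theorem does not cover $k/m>\kappa_0$, perturbations of bounded size, a misspecified $k$, or noise without rotation invariance.

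## Appendix A. Supplement

### A.1. Notation and previous theorems

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $|\cdot|_1$ for the trace norm. *Invariant* means invariant under orthogonal conjugation. Put $d_j=(j/k)^{2/3}$.

Constants $c,C$ may depend on $b$. Three small parameters are chosen in this order: $\delta$ in Section A.5, then $t_0$, then $\kappa_0$. The constants do not depend on $t_0$ or $\kappa_0$.

We use the following known results.

**(K1) Log-concavity** (Brascamp and Lieb, 1976; Bakry, Gentil and Ledoux, 2014). For a density $e^{-U}$ on a convex set with $\nabla^2U\succ0$,
$$\operatorname{Var}f\le\mathbb E\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle .$$
On the product of a convex body and a closed connected manifold, this holds with $\nabla^2U+\mathrm{Ric}$ in place of $\nabla^2U$ (Kolesnikov and Milman, 2017). We also use three standard facts.

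- Suppose $\nabla^2U$ dominates a constant positive form. In the associated norm, 1-Lipschitz functions have Gaussian tails, and the mean square distance to the mode is at most the dimension.
- Bounds $cI\preceq\nabla^2U\preceq CI$ on a Euclidean space pass to marginals.
- A real log-concave variable has exponential tails on the scale of its standard deviation.

**(K2) GOE tails.** For $u\ge C$ and all $j\le k$,
$$\mathbb P(|\mathfrak a_1^{(k)}|>u)\le Ce^{-cu},\quad\mathbb P(2-\lambda_j(G)>ud_j)\le Ce^{-cuj},\quad\mathbb P(2-\lambda_j(G)<d_j/C)\le Ce^{-cj}.$$
These follow from the extreme eigenvalue bounds of Ledoux and Rider (2010) and from Bernstein's inequality for the number of eigenvalues above a point. For the latter, see Dallaporta (2012, inequality (9)), with the variance bounded by the mean, and her Section 3 for the transfer to the GOE.

**(K3) Deformed GOE.** Let $V_k$ be deterministic symmetric $k\times k$ matrices of bounded norm. Suppose that their spectral distributions tend to $\pi$ and that $\lambda_1(V_k)\to e=\max\operatorname{supp}\pi$. Suppose also that $\int(\zeta-x)^{-2}d\pi(x)=1/t$ for some $\zeta>e$. Then, for suitable numbers $E_k$, the variables $k^{2/3}(\lambda_j(V_k+\sqrt t\,G)-E_k)$ converge jointly to $\varsigma\mathfrak a_j$, where
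$$\varsigma^3=t^3\int(\zeta-x)^{-3}d\pi(x).$$
Lee and Schnelli (2015) prove this under additional conditions on $V_k$. The form above is a special case of the edge universality theorem of Alt et al. (2020). Because $\zeta>e$, the upper edge is a regular square-root edge, and the solution of the Dyson equation is bounded near it.

**(K4) Convex extension** (Azagra, Le Gruyer and Mudarra, 2018, Theorem 2.4). Suppose that, for all $x,y$ in a subset of a Euclidean space,
$$\psi(x)\ge\psi(y)+\langle\nabla\psi(y),x-y\rangle+\frac1{2M}|\nabla\psi(x)-\nabla\psi(y)|^2 .$$
Then $\psi$ extends from that subset to a convex function with $M$-Lipschitz gradient on the whole space.

**(K5) Concentration.** A 1-Lipschitz function on $SO(m)$ has Gaussian tails with variance $C/m$ (Anderson, Guionnet and Zeitouni, 2010, Section 4.4). With a net argument, this and the chi-square tail bounds give the following. For each $\epsilon>0$, if $k/m$ is small enough, then each matrix below is within $\epsilon$ of its mean in operator norm, with probability at least $1-Ce^{-c(\epsilon)m}$:

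- a $k\times k$ corner of $W$, of $W^2$, or of a Haar orthogonal matrix of size $\asymp m$;
- a normalised $k\times k$ Wishart matrix with $\asymp m$ degrees of freedom.

### A.2. Sketch of the proof

Up to a negligible error, $\hat\lambda_j\le x$ holds exactly when $\lambda_j(Q(x))\le0$, for an explicit invariant $k\times k$ matrix $Q(x)$ (Section A.4). After a modification of exponentially small probability, $Q(x)$ has a log-concave density with two-sided Hessian bounds (Section A.5).

Section A.3 determines the edge of such a matrix, including its location and scale, from the Laplace transform of one diagonal entry. For $Q(x)$, that entry is a statistic of a perturbation of order one, and its Laplace transform is governed by (2.1) (Section A.6).

Several ideas are borrowed. Gap monotonicity for Dyson Brownian motion is due to Aggarwal and Huang (2023), and Lemma A.2 adapts it. The use of the convexity of the logarithmic interaction near the edge follows Bourgade, Erdős and Yau (2014). The link between rank-one spherical integrals and the R-transform is due to Guionnet and Maïda (2005). We need it close to the critical point and with a logarithmic error. For other routes to edge universality, see Figalli and Guionnet (2016) and Bourgade and Huang (2026).

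### A.3. Prerequisite lemmas

#### A.3.1. The centring and the scale

Call $\nu$ *admissible* if the first two moments of $\nu_\bullet$ are within $b^2\kappa$ of $1$ and $M_{2,\bullet}$. By interlacing, $\lambda_{k+i}(W)\le\lambda_{k+i}(\hat\Sigma)\le\lambda_i(W)$, so $\hat\nu$ is admissible. Put $\mathcal J=[(1+\lambda^+)/2,\,2\lambda^+]$ and
$$\operatorname{dist}(\nu,\nu')=\sum_\bullet\sum_{j\ge1}(2b)^{-j}\Big|\int\ell^j\,d(\nu_\bullet-\nu'_\bullet)\Big|.$$

**Lemma A.1.** *Let $\nu$ be admissible. On $\mathcal J\times[0,t_0]$, the function $\mathcal R$ and its derivatives of any fixed order are bounded, and Lipschitz in $\nu$. For $x\in\mathcal J$, the function $Z(x,\cdot)$ has a unique critical point $t(x)\asymp\sqrt\kappa$ in $(0,t_0]$. Set*
$$\mathsf e(x)=Z(x,t(x)),\qquad\mathsf s(x)=n^{-2/3}\big(\tfrac12\partial_t^2Z(x,t(x))\big)^{1/3}.$$
*Then $-\mathsf e'\asymp1$ and $\mathsf s\asymp m^{-1/2}k^{-1/6}$. The functions $\mathsf e$, $\mathsf e'$ and $\log\mathsf s$ are Lipschitz in $(x,\nu)$. The function $\mathsf e$ has a unique zero $\mu\in\mathcal J$, and $\sigma=\mathsf s(\mu)/|\mathsf e'(\mu)|$. Both $\mu$ and $\log\sigma$ are Lipschitz in $\nu$.*

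*Proof.* For small $t_0$, the right side of (2.1) is a contraction on a fixed ball around its value at $t=0$. The functions $p_\bullet$ and their derivatives in the parameters are analytic and bounded on $|\ell|\le2b$. By Cauchy's estimates, their integrals are Lipschitz in $\nu$. The implicit function theorem gives the first claim. At $t=0$,
$$\mathcal R=v_X^2+v_Y^2+2-x-\frac1x,\qquad\partial_t\mathcal R=\sum_\bullet\operatorname{Var}_{\nu_\bullet}\big(\ell\,\partial_{\alpha_\bullet}q+\ell^2\big)+2v_X^2v_Y^2.\tag{A.1}$$
Hence $\partial_t\mathcal R\asymp1$ and $-\partial_x\mathcal R\asymp1$ on $\mathcal J\times[0,t_0]$.

A critical point solves $t^2\partial_t\mathcal R=\kappa$. The logarithm of the left side has derivative in $[1,3]$ with respect to $\log t$. So $t(x)$ exists, is unique, and has a Lipschitz logarithm. With $\sigma_Q^2=\partial_t\mathcal R(x,0)$, Taylor's formula gives
$$\mathsf e(x)=\mathcal R(x,0)+2\sigma_Q\sqrt\kappa+O(\kappa),\qquad\mathsf s(x)=\sigma_Qn^{-1/2}k^{-1/6}\big(1+O(\sqrt\kappa)\big).\tag{A.2}$$
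The remaining claims follow from $\mathsf e'(x)=\partial_x\mathcal R(x,t(x))$, from $\partial_t^2Z=2\kappa/t^3+\partial_t^2\mathcal R$, and from $\mathcal R(\lambda^+,0)=O(\kappa)$. ∎

#### A.3.2. Invariant log-concave matrices

Symbols introduced in the rest of Section A.3 are local to it. Let $k$ be large. Let $H$ be a symmetric $k\times k$ random matrix with $\mathbb EH=0$ and density proportional to $e^{-k\Phi}$. We assume that $\Phi$ is invariant and that, for fixed $0<c_0\le C_0$,
$$\Phi-\tfrac{c_0}2|\cdot|^2\quad\text{and}\quad\tfrac{C_0}2|\cdot|^2-\Phi\quad\text{are convex.}\tag{A.3}$$
Constants now depend on $c_0$ and $C_0$.

The ordered eigenvalues $\lambda_j$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\,e^{-k\Phi(\operatorname{diag}\lambda)}$. By (K1), 1-Lipschitz functions of $\lambda$ have Gaussian tails with variance $C/k$. Write
$$\xi_j=\partial_j\Phi(\operatorname{diag}\lambda),\qquad\bar\lambda_j=\mathbb E\lambda_j,\qquad e=\bar\lambda_1,\qquad a=\mathbb E\xi_1 .$$
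Compare the gradients at $\lambda$ and at the vector with coordinates $i,j$ exchanged. By (A.3),
$$c_0(\lambda_i-\lambda_j)\le\xi_i-\xi_j\le C_0(\lambda_i-\lambda_j),\qquad i<j.\tag{A.4}$$

**Lemma A.2.** *For $\alpha>0$ and $0<t\le\infty$, let*
$$H_t^\alpha=e^{-\alpha t}H+\Big(\frac{1-e^{-2\alpha t}}{2\alpha}\Big)^{1/2}G,$$
*with $G$ independent of $H$. In the coordinatewise stochastic order, the vector of consecutive eigenvalue gaps of $H$ lies above that of $H_t^{C_0}$ and below that of $H_t^{c_0}$.*

*Proof.* Run the stationary matrix diffusion $dH=\sqrt{2/k}\,dB-\nabla\Phi(H)\,dt$. On finite time intervals, its law is absolutely continuous with respect to that of the process without drift. So its eigenvalues do not collide, and they satisfy
$$d\lambda_i=\sqrt{2/k}\,db_i+\Big(\frac1k\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}-\xi_i\Big)dt .$$
Let $\lambda'$ solve this equation with $c_0\lambda_i'$ in place of $\xi_i$, with the same noise and the same starting point. A deterministic change of space and time removes the linear drift. Hence a non-colliding strong solution exists (Anderson, Guionnet and Zeitouni, 2010, Section 4.3.1). At time $t$, it has the law of the spectrum of $H_t^{c_0}$.

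The interaction term in the equation for $\Delta_i=\lambda_i-\lambda_{i+1}$ is
$$\frac2{k\Delta_i}-\frac1k\sum_{j\ne i,i+1}\frac{\Delta_i}{(\lambda_i-\lambda_j)(\lambda_{i+1}-\lambda_j)}.$$
It is nondecreasing in every other gap. By (A.4), the difference $w=\Delta-\Delta'$ therefore satisfies $\dot w\le M(t)w$, where $M(t)$ is continuous and has nonnegative off-diagonal entries. As $w(0)=0$, we get $w\le0$. The comparison with $C_0$ is the same, and $t=\infty$ follows by taking limits. ∎

**Lemma A.3.** *There is a random $\Xi\ge1$ with $\mathbb P(\Xi>u)\le Ce^{-cu}$ such that, for all $j$,*
$$\frac{d_j}\Xi\le k^{-2/3}+\lambda_1-\lambda_j\le\Xi d_j,\qquad\Big|\sum_{i\le j}(\lambda_i-\bar\lambda_i)\Big|\le\Xi d_j\log(2j).\tag{A.5}$$
*Moreover, $\operatorname{Var}\sum_{i\le j}\lambda_i\le Cd_j^2$ and $k^{-2/3}+e-\bar\lambda_j\asymp d_j$.*

*Proof.* The first two inequalities hold for $G$ by (K2). Each is monotone in the gaps, so Lemma A.2 with $t=\infty$ transfers them to $H$. Taking means gives the last claim.

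Next, for every $v\in\mathbb R^k$,
$$\Big(\sum_{j\le J}v_j\Big)^2\le Cd_J^2\,\mathcal E(v),\qquad\mathcal E(v)=k|v|^2+\sum_{i<j}\frac{(v_i-v_j)^2}{d_j^2}.\tag{A.6}$$
Indeed, let $\bar v_J$ be the mean of the first $J$ coordinates. For $J\le J'\le2J$, the Cauchy–Schwarz inequality gives $|\bar v_J-\bar v_{J'}|\le Cd_JJ^{-1}\mathcal E^{1/2}$. Also $|\bar v_k|\le k^{-1}\mathcal E^{1/2}$. Summing over dyadic scales proves (A.6).

The Hessian of the negative log-density of $\lambda$ dominates $c_0k|v|^2+\sum_{i<j}(v_i-v_j)^2/(\lambda_i-\lambda_j)^2$, and hence $c\,\Xi^{-2}\mathcal E$. So (K1) gives the variance bound. By log-concavity, the $j$th centred partial sum exceeds $ud_j\log(2j)$ in modulus with probability at most $C(2j)^{-cu}$. A union bound, and an enlargement of $\Xi$, complete the proof. ∎

Put
$$g_H(z)=\frac1k\sum_j\frac1{z-\lambda_j},\qquad g(z)=\frac1k\sum_j\frac1{z-\bar\lambda_j},\qquad D=(g-a)^2 .$$
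We write $\eta=|z-e|$ and $L=\log(2+k\eta^{3/2})$.

**Lemma A.4.** *We have $a\asymp1$, and $a-g(e+\eta)\asymp\sqrt\eta$ for $Ck^{-2/3}\le\eta\le1$. For $z=e+\eta$ with $k^{-2/3}\le\eta\le1$,*
$$|D''(z)|\le C\big(\eta^{-1/2}+Lk^{-1}\eta^{-5/2}\big).\tag{A.7}$$
*There are $\gamma\asymp1$ and $E_0=e+O(k^{-2/3})$ such that, if also $\eta=O(k^{-1/2})$,*
$$D(z)=\gamma(z-E_0)+O(Lk^{-1}\eta^{-1/2}),\qquad D'(z)=\gamma+O(Lk^{-1}\eta^{-3/2}).\tag{A.8}$$

*Proof.* Take a nonreal $z$ with $\operatorname{Re}z\ge e$ and $k^{-2/3}/4\le\eta\le4$. Put $\Theta=\eta/|\operatorname{Im}z|$. By (A.5), for real $\lambda\le\lambda_1$,
$$\eta+\lambda_1-\lambda\le C\Xi\Theta|z-\lambda|.$$
Thus $\eta+d_j\le C\Xi^2\Theta|z-\lambda_j|$, while $\eta+d_j\asymp|z-\bar\lambda_j|$. We shall use $k^{-1}\sum_j(\eta+d_j)^{-p}\asymp\eta^{3/2-p}$ for $p\ge2$.

*Fluctuations of $g_H$.* Write $g_H-g=k^{-1}\sum_j\omega_j(\lambda_j-\bar\lambda_j)$, with $\omega_j=(z-\lambda_j)^{-1}(z-\bar\lambda_j)^{-1}$ and $\omega_{k+1}=0$. The variation of $(z-\lambda_i)^{-1}$ over $i\ge j$ is at most $\int_{-\infty}^{\lambda_j}|z-\lambda|^{-2}d\lambda$, and similarly for $\bar\lambda$. Hence
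$$\sum_{i\ge j}|\omega_i-\omega_{i+1}|\le C(\Xi\Theta)^C(\eta+d_j)^{-2}.$$
Summation by parts and (A.5) give
$$|g_H-g|\le\frac{C(\Xi\Theta)^C}k\sum_j\frac{d_j\log(2j)}{j(\eta+d_j)^2}\le C(\Xi\Theta)^C\frac L{k\eta}.\tag{A.9}$$
For real $z\ge e+2|\lambda_1-e|$, the same proof works with $\Theta=1$.

*The loop equation.* Integration by parts with the vector field $((z-\lambda_j)^{-1})_j$ gives
$$\mathbb E(g_H-a)^2=a^2+\varrho(z)+\frac1k\mathbb Eg_H',\qquad\varrho(z)=\frac2k\,\mathbb E\sum_j\frac{\xi_j-a}{z-\lambda_j}.\tag{A.10}$$
By concentration of $\xi_1$ and (A.4), $\|\xi_j-a\|_{L^2}\le C(k^{-1/2}+d_j)$. Therefore
$$\mathbb E|g_H'|\le C\Theta^C\eta^{-1/2},\qquad|\varrho''|\le C\Theta^C\big(\eta^{-1/2}+k^{-1/2}\eta^{-3/2}\big).$$

Take imaginary parts in (A.10) at $z=e+ik^{-2/3}$. The right side is then $O(k^{-2/3})$. Both $g_H-g$ and $\operatorname{Im}g_H$ are $O(k^{-1/3})$ in $L^2$. The term $j=1$ alone shows that $-\mathbb E\operatorname{Im}g_H\ge ck^{-1/3}$. It follows that $|g-a|\le Ck^{-1/3}$ at this point.

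Since $|g'|\le C\eta^{-1/2}$, we get $|g-a|\le C\sqrt\eta$ throughout the region. On the real axis $-g'\asymp\eta^{-1/2}$, and $g(e+k^{-2/3})\asymp1$. This proves the first sentence of the lemma.

*The second derivative.* Now (A.9) and (A.10) give
$$D=a^2+\varrho+O\big(\Theta^CLk^{-1}\eta^{-1/2}\big).$$
Fix a real point $e+\eta$, and consider the circle of radius $\eta/4$ around it. At each nonreal $z$ on this circle, apply Cauchy's estimate on the disc of radius $|\operatorname{Im}z|/4$. This gives (A.7) with an extra factor $\Theta^C$, because $k^{-1/2}\eta^{-3/2}$ is the geometric mean of $\eta^{-1/2}$ and $k^{-1}\eta^{-5/2}$. The function $\log|D''|$ is subharmonic, and $\log\Theta$ has a bounded mean on the circle. So (A.7) holds at the centre.

Finally, let $\gamma(z-E_0)$ be the tangent to $D$ at $e+k^{-1/2}$. At that point $\gamma=2(a-g)|g'|\asymp1$. Integrating (A.7) gives (A.8). Evaluating (A.8) at $\eta=k^{-2/3}$ locates $E_0$. ∎

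#### A.3.3. The edge from one diagonal entry

Let $F(s)=\log\mathbb E\exp(ksH_{11}/2)$. For $s\in[a-2k^{-1/4},\,a-k^{-1/4}]$, the function
$$\bar h(x)=ksx-\sum_j\log(x-\bar\lambda_j)$$
is convex on $(e,\infty)$. Its minimiser $z_s$ solves $g(z_s)=s$, so $z_s-e\asymp k^{-1/2}$.

**Lemma A.5.** *Uniformly in these $s$,*
$$2F(s)=\bar h(z_s)-k-k\log s+O(\log^4k).$$

*Proof.* Let $I(\lambda)=\mathbb E[\exp(ksH_{11}/2)\mid\lambda]$, and define $h$ like $\bar h$ with $\lambda_j$ in place of $\bar\lambda_j$. For $x>\lambda_1$, let $f_x$ be the density of $\sum_j\chi_j/(x-\lambda_j)$, where the $\chi_j$ are independent $\chi_1^2$ variables. Let $f$ be the density of $s\chi_k^2$, so that $f(ks)\asymp k^{-1/2}$. Comparing the laws $N(0,(x-H)^{-1})$ and $N(0,sI_k)$ on the sphere of radius $\sqrt{ks}$ gives
$$I_*:=I(\lambda)\exp\Big(\frac{k+k\log s}2\Big)=\frac{f_x(ks)}{f(ks)}\,e^{h(x)/2}.\tag{A.11}$$

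We need one deterministic estimate. Consider a range of consecutive indices on which the partial sums of $\lambda_j-\bar\lambda_j$ up to $J$ are at most $ud_J$ in modulus. If $x$ exceeds $e$ and these $\lambda_j$ by at least $k^{-2/3}$, then
$$\Big|\sum_j\log\frac{x-\bar\lambda_j}{x-\lambda_j}\Big|\le Cu\log^2k.\tag{A.12}$$
Indeed, the sum equals $\sum_j\omega_j(\lambda_j-\bar\lambda_j)$, where $\omega_j=\int_0^1(x-w\lambda_j-(1-w)\bar\lambda_j)^{-1}dw$. These weights decrease in $j$ and are at most $C\log k/d_j$. Summation by parts gives (A.12).

*Lower bound.* Work on an event $\{\Xi\le C\}$ of probability at least $1/2$. Choose $x>\lambda_1$ with $g_H(x)=s$. By (A.9), $x-e\asymp k^{-1/2}$. The density $f_x$ has mean $ks$ and standard deviation of order $k^{5/8}$, while its largest weight is $O(k^{1/2})$. The local central limit theorem for weighted chi-square sums gives $f_x(ks)\ge ck^{-5/8}$. By (A.12),
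$$h(x)\ge\bar h(x)-C\log^3k\ge\bar h(z_s)-C\log^3k .$$
With (A.11), this proves the lower bound.

*Upper bound, step 1: restricting the spectrum.* Let $\mathbb P_s$ be the law of $H$ tilted by $\exp(ksH_{11}/2)$. Under $\mathbb P_s$, the minor obtained by deleting the first row and column is invariant. By (K1), it satisfies (A.3) with comparable constants. The gap bounds of Lemma A.3 do not use the centring, so they apply to this minor. By interlacing, for a large constant $C_1$ the convex set
$$\mathcal C=\{\lambda_2-\lambda_j\le C_1d_j\ \text{ for }2\le j<k\}$$
has probability at least $1/2$ under both $\mathbb P_s$ and $\mathbb P$.

Write $\lambda^\circ=(\lambda_2,\dots,\lambda_k)$ and
$$\mathcal G=\{\xi_1(\lambda_2,\lambda^\circ)\ge s,\ |\lambda_k|\le k\}.$$
Let $J=\lfloor k^{0.6}\rfloor$ and $\bar\xi=J^{-1}\sum_{j\le J}\xi_j$. This function is $Ck^{-0.3}$-Lipschitz. By (A.4), it is at most $\xi_1$ on ordered vectors, and its mean is at least $a-Ck^{-4/15}$.

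By concentration, outside an event of probability $C\exp(-ck^{1.08})$, we have $\bar\xi\ge a-k^{-1/4}/2$ and $\|H\|\le k^{0.04}$. Replacing $\lambda_1$ by $\lambda_2$ then changes $\bar\xi$ by $O(k^{-0.26})$, so $\mathcal G$ holds. Since $F\ge0$ and $\mathbb E\exp(ksH_{11})\le\exp(Ck)$, the Cauchy–Schwarz inequality gives $\mathbb P_s(\mathcal G^c)\to0$. Hence
$$\exp F(s)\le3\,\mathbb E[I;\mathcal C\cap\mathcal G].$$

Put
$$u=1+\max_{2\le J<k}d_J^{-1}\Big|\sum_{j=2}^J(\lambda_j-\bar\lambda_j)\Big|.$$
On $\mathcal C$, the Hessian of the negative log-density dominates a multiple of the constant form $k|v|^2+\sum_{2\le i<j<k}(v_i-v_j)^2/d_j^2$. Apply (A.6) to the indices $2,\dots,k-1$, and then (K1). Given $\mathcal C$, the $J$th sum has Gaussian tails on the scale $d_J$. By Lemma A.3, conditioning on $\mathcal C$ moves its mean by $O(d_J)$. Thus
$$\mathbb P(\mathcal C,\ u>U)\le Ck\exp(-cU^2).\tag{A.13}$$

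*Upper bound, step 2: integrating out $\lambda_1$.* Fix $\lambda^\circ\in\mathcal C\cap\mathcal G$. Put
$$y=z_s+3uk^{-2/3},\qquad h^\circ(x)=ksx-\sum_{j\ge2}\log(x-\lambda_j).$$
Then $y\ge\lambda_2+k^{-2/3}$. Let $\pi$ be the conditional density of $\lambda_1$.

By convexity, $\xi_1(x,\lambda^\circ)\ge s$ for all $x\ge\lambda_2$. Hence $\pi e^{h^\circ}$ is nonincreasing. On $[y-k^{-2},y]$ the function $h^\circ$ varies by $O(1)$, so $\pi(y)\le Ck^2$. It follows that
$$\pi(x)\le Ck^2e^{h^\circ(y)-h^\circ(x)},\qquad x\ge y .$$

The first two chi-square terms give $f_x\le\frac12\sqrt{(x-\lambda_1)(x-\lambda_2)}$. Letting $x$ decrease to $\max(\lambda_1,y)$ in (A.11), we get $I_*\le C\sqrt{k(x-\lambda_2)}\,e^{h^\circ(x)/2}$ at that point. Therefore
$$\mathbb E[I_*\mid\lambda^\circ]\le Ck^3\Big(\sqrt{y-\lambda_2}\,e^{h^\circ(y)/2}+\int_y^\infty\sqrt{x-\lambda_2}\,e^{h^\circ(y)-h^\circ(x)/2}dx\Big).$$
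We use three bounds, valid for $x\ge y$:

- $|h^\circ(x)-\bar h(x)|\le Cu\log^2k+C\log(k+|x|)$, by (A.12);
- $\bar h(x)\ge\bar h(z_s)+(x-C)_+$;
- $\bar h(y)\le\bar h(z_s)+Cu^{3/2}$, because $\bar h''(w)\le Ck(w-z_s)^{-1/2}$ for $w>z_s$.

They give
$$\mathbb E[I_*\mid\lambda^\circ]\le\exp\big(\tfrac12\bar h(z_s)+Cu^{3/2}+Cu\log^2k\big).$$
Averaging with (A.13) costs a factor $\exp(C\log^4k)$. ∎

**Lemma A.6.** *There is $s_0=s_0(c_0,C_0)>1$ with the following property. Let $k\to\infty$, and suppose that*
$$F(s)=\frac k2\int_0^sR(w)\,dw+O(1),\qquad0\le s\le s_0,$$
*where $R$ may depend on $k$. Suppose that $\mathcal Z(s)=R(s)+1/s$ satisfies $\mathcal Z''\ge c$ and $|\mathcal Z'''|\le C$ on $[1/s_0,s_0]$. Then, for large $k$, $\mathcal Z$ has a unique critical point $s_*$ in this interval. For every fixed $r$,*
$$\left(\frac{k^{2/3}(\lambda_j-\mathcal Z(s_*))}{(\mathcal Z''(s_*)/2)^{1/3}}\right)_{j\le r}\longrightarrow(\mathfrak a_j)_{j\le r}\quad\text{in law}.$$

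*Proof.* Choose $s_0$ so that $2/s_0\le a\le s_0/2$.

*The constants.* The derivative of $\bar h(z_s)$ with respect to $s$ is $kz_s$. By (A.8),
$$z_s=E_0+(a-s)^2/\gamma+O(k^{-3/4}\log k).$$
Compare Lemma A.5 with the hypothesis, and expand $\mathcal Z$ at $a$. The polynomial
$$[\mathcal Z(a)-E_0]+\mathcal Z'(a)(s-a)+[\mathcal Z''(a)/2-1/\gamma](s-a)^2$$
then has integral $O(k^{-1}\log^4k)$ over every subinterval of $[a-2k^{-1/4},a-k^{-1/4}]$. By rescaling, its three coefficients are at most $C\log^4k$ times $k^{-3/4}$, $k^{-1/2}$ and $k^{-1/4}$ in modulus. So $s_*$ exists, and
$$\mathcal Z(s_*)=E_0+o(k^{-2/3}),\qquad\mathcal Z''(s_*)/2=1/\gamma+o(1).\tag{A.14}$$

*The gaps.* It suffices to work along subsequences. We may assume that $a,e,\gamma$ and $k^{-1}\sum_j\delta_{\bar\lambda_j}$ converge. Put $\varsigma=\lim\gamma^{-1/3}$. The $\bar\lambda_j$ are bounded, and $\max_j|\lambda_j-\bar\lambda_j|\to0$ almost surely by concentration. By Lemma A.3, the limit of $e$ is the upper end of the limiting support.

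By Lemma A.4, the limit of $g$ satisfies
$$-g'\sim\tfrac12\sqrt\gamma\,\eta^{-1/2},\qquad g''\sim\tfrac14\sqrt\gamma\,\eta^{-3/2}\qquad(\eta\downarrow0).$$
So (K3) applies to $H+\sqrt t\,G$, conditionally on $H$. Its scale $(g''/2|g'|^3)^{1/3}$, evaluated at $\zeta$, tends to $\varsigma$ as $t\downarrow0$. Apply Lemma A.2, let $k\to\infty$, and then let $t\downarrow0$. Any fixed number of leading gaps of $k^{2/3}H$ converge jointly to those of $(\varsigma\mathfrak a_j)$. By (A.5), their means converge too.

*The position.* By Lemma A.3, the average $k^{2/3}J^{-1}\sum_{i\le J}\lambda_i$ has standard deviation $O(J^{-1/3})$. The same is true for $G$. The difference between $k^{2/3}\lambda_j$ and this average is a function of the gaps. Let $k\to\infty$ and then $J\to\infty$. Along a further subsequence,
$$k^{2/3}(\lambda_j-E_0)\to\varsigma\mathfrak a_j+w_0$$
jointly in law, with convergence of the means, for some constant $w_0$.

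It remains to show that $w_0=0$. Evaluate $-g'=D'/(2\sqrt D)$ at $E_0+wk^{-2/3}$. By (A.8) and dominated convergence, for large $w$,
$$\sum_j(w-w_0-\varsigma\,\mathbb E\mathfrak a_j)^{-2}=\frac{\varsigma^{-3/2}}{2\sqrt w}+O(w^{-2}\log w).$$
For $H=G$ we have $F(s)=ks^2/4$, so (A.14) gives $E_0=2+o(k^{-2/3})$ and $\gamma\to1$. The last display therefore also holds with $(\varsigma,w_0)=(1,0)$. Comparing the two versions gives
$$(w-w_0)^{-1/2}=w^{-1/2}+O(w^{-2}\log w),$$
which forces $w_0=0$. Together with (A.14), this proves the lemma. ∎

### A.4. Decomposition and dimension reduction

By invariance, take $P=\operatorname{diag}(\Theta,I_n)$ with $\Theta=\operatorname{diag}(\theta_s)$. In each group, write
$$W=\begin{pmatrix}A&B^t\\B&D\end{pmatrix},\qquad R=BA^{-1},\qquad S=D-BA^{-1}B^t .$$
The $k\times k$ block $A$ is almost surely invertible, since $\operatorname{rank}W\ge m/b>k$.

Let $\nu^S$ be the pair of spectral distributions of $S_X$ and $S_Y$, and let $\bar\nu=\mathbb E\nu^S$. As $\lambda_{k+i}(W)\le\lambda_i(S)\le\lambda_i(W)$, both pairs are admissible. From now on, $\tau_\bullet,q,\mathcal R,Z,\mathsf e,\mathsf s,\mu,\sigma$ refer to the deterministic pair $\bar\nu$. Define
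$$Q(x)=(R_X-R_Y)^t(R_X-R_Y)+(1-1/x)\tau_XA_X^{-1}-(x-1)\tau_YA_Y^{-1}.$$

**Lemma A.7.** *Let $\varepsilon=1/m+1/\theta$.*

1. *We have $\mathbb P(n\operatorname{dist}(\nu^S,\bar\nu)>u)\le Ce^{-cu}$ and $\operatorname{dist}(\hat\nu,\bar\nu)=O_p(\varepsilon)$.*
2. *There are random numbers $\lambda_j^0$ with $\max_j|\hat\lambda_j-\lambda_j^0|=O_p(\varepsilon)$ such that, for $x>1$ and $j\le k$,*
$$\lambda_j^0\le x\iff\lambda_j(Q(x))\le0 .$$

*Proof.* By (K5), $A\succeq I/2$ with probability at least $1-Ce^{-cm}$. We may take $O$ in $SO(m)$. On that event, $\operatorname{Tr}S^j$ is a $Cjb^j\sqrt m$-Lipschitz function of $O$. Extend it to $SO(m)$ with the same constant and apply (K5). Since $0\le\operatorname{Tr}S^j\le mb^j$ always,
$$\mathbb P\big(|\operatorname{Tr}S^j-\mathbb E\operatorname{Tr}S^j|>ujb^j\big)\le Ce^{-cu}.$$
Summing the corresponding exponential Orlicz norms gives the first bound in part 1.

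Now assume $A\succeq I/2$. Then $\hat\theta_k\ge\theta/2$, and the other $n$ eigenvalues of $\hat\Sigma$ are at most $b$. Let $E$ be their diagonal matrix, and let $V=\binom{V_1}{V_2}$ hold the corresponding orthonormal eigenvectors. The first block of $\hat\Sigma V=VE$ reads
$$\Theta^{1/2}V_1=-A^{-1}B^tV_2+A^{-1}\Theta^{-1/2}V_1E .$$
Hence $\|\Theta^{1/2}V_1\|\le C$, so $\|V_1\|^2$ and $\|\Theta^{-1/2}V_1\|$ are $O(1/\theta)$. The second block then gives $SV_2=V_2E+O(1/\theta)$. As $V_2$ is square, $V_2V_2^t=I+O(1/\theta)$. Consequently
$$V_2EV_2^t=S+O(1/\theta),\qquad P^{-1/2}VEV^tP^{-1/2}=\operatorname{diag}(0,S)+O(1/\theta).$$
The ordered eigenvalues of $E$ and $S$ therefore differ by $O(1/\theta)$. This completes part 1.

Let $\hat\tau$ be the mean of $\hat\nu_\bullet$. Then $\hat{\hat\theta}_s=\hat\theta_s/\hat\tau+O(1)$. So $\hat{\hat\Sigma}$ differs from $I+\hat\tau^{-1}(\hat\Sigma-VEV^t)$ by a matrix lying between $\pm C(I-VV^t)$, and hence between $\pm(C/\theta)\hat\Sigma$. It follows that $P^{-1/2}\hat{\hat\Sigma}P^{-1/2}=\mathsf F+O_p(\varepsilon)$, where
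$$\mathsf F=\begin{pmatrix}I&0\\R&I\end{pmatrix}\begin{pmatrix}A/\tau&0\\0&I\end{pmatrix}\begin{pmatrix}I&R^t\\0&I\end{pmatrix}.$$
Both $\mathsf F$ and $\mathsf F^{-1}$ have bounded norm. So the eigenvalues $\lambda_j^0$ of $\mathsf F_X^{-1}\mathsf F_Y$ are within $O_p(\varepsilon)$ of the $\hat\lambda_j$.

The number of $\lambda_j^0$ above $x$ is the positive index of $\mathsf F_X^{-1}-x\mathsf F_Y^{-1}$. At $(v,w)\in\mathbb R^k\times\mathbb R^n$, this quadratic form equals
$$\tau_Xv^tA_X^{-1}v-x\tau_Yv^tA_Y^{-1}v+|w-R_Xv|^2-x|w-R_Yv|^2 .$$
It is strictly concave in $w$, with maximum $\frac x{x-1}v^tQ(x)v$. Its positive index is thus that of $Q(x)$. ∎

### A.5. The density of $Q$

**Lemma A.8.** *For each $x\in\mathcal J$, there is a symmetric random matrix $\tilde Q$ with $\mathbb P(\tilde Q\ne Q(x))\le Ce^{-cm}$. It has an invariant density $e^{-\tilde\Psi}$ with $cmI\preceq\nabla^2\tilde\Psi\preceq CmI$, in the sense of (A.3). Its mean is $\tilde qI$, with $|\tilde q|\le C$.*

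*Proof. Step 1: coordinates.* Put $K=R^tR$ and $N=R_X^tR_Y$. Then $Q=Q_0-N-N^t$, where
$$Q_0=K_X+K_Y+(1-1/x)\tau_XA_X^{-1}-(x-1)\tau_YA_Y^{-1}.$$
By invariance under rotations of the last $n$ coordinates, $N=K_X^{1/2}TK_Y^{1/2}$. Here $T$ is a $k\times k$ corner of an $n\times n$ Haar matrix, independent of the $A_\bullet$ and $K_\bullet$. Its density is proportional to $\det(I-T^tT)^{(n-2k-1)/2}$ (see, for example, Jiang and Ma, 2017).

Let $L$ be a large fixed integer and $\delta=1/L$. In each group, sort the entries of $\Lambda$ and split them into $L$ consecutive blocks $\Lambda_l$ of almost equal sizes $m_l$. Represent the first $k$ columns of $O^t$ as $\mathsf G(\mathsf G^t\mathsf G)^{-1/2}$, with $\mathsf G$ a standard Gaussian $m\times k$ matrix.

The $l$th block of rows of $\mathsf G$ is $\sqrt{m_l}\,U_l\Gamma_l^{1/2}$. Here $m_l\Gamma_l$ is Wishart, and $U_l$ consists of $k$ columns of an independent Haar element $O_l$ of $SO(m_l)$. Put
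$$\mathsf M_j=\sum_l\frac{m_l}m\,\Gamma_l^{1/2}U_l^t\Lambda_l^jU_l\Gamma_l^{1/2},\qquad j=0,1,2 .$$
Then
$$A=\mathsf M_0^{-1/2}\mathsf M_1\mathsf M_0^{-1/2},\qquad K=A^{-1}\mathsf M_0^{-1/2}\mathsf M_2\mathsf M_0^{-1/2}A^{-1}-I .$$

Let $\omega$ collect the $\Gamma_l$ and $O_l$ of both groups, and let $N_a$ be the antisymmetric part of $N$. Thus $N=(Q_0(\omega)-Q)/2+N_a$. With respect to Lebesgue and Haar measures, $(Q,N_a,\omega)$ has density proportional to $e^{-\mathcal U}$, where
$$\mathcal U=\sum_{\bullet,l}\Big(\frac{m_l}2\operatorname{Tr}\Gamma_l-\frac{m_l-k-1}2\log\det\Gamma_l\Big)+\frac k2\log\det(K_XK_Y)-\frac{n-2k-1}2\log\det(I-T^tT).$$
We use this formula only for $Q\in\mathcal B$ and $(N_a,\omega)\in\Omega$. With $q_0=2M_2-x-1/x$, these sets are
$$\mathcal B=\{\|Q-q_0I\|\le\delta\},\qquad\Omega=\{\|N_a\|\le\delta,\ \|\Gamma_l-I\|\le\delta\text{ for all blocks}\}.$$

No restriction is put on the $O_l$, and this is the purpose of the blocks. The oscillations of the $\Lambda_l^j$ add up to at most $b^j$. So $\|\mathsf M_j-M_{j,\bullet}I\|\le C\delta$ on all of $\Omega$. On $\mathcal B\times\Omega$ we therefore have $K\succeq cI$, $\|Q_0-q_0I\|\le C\delta$ and $\|T\|\le C\delta$. These constants, and those of the next step, do not depend on $L$.

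*Step 2: joint convexity.* Follow a geodesic in $\mathcal B\times\Omega$, and put
$$p^2=\sum_{\bullet,l}\frac{m_l}m\big(|\dot\Gamma_l|^2+|\dot O_l|^2\big),\qquad h^2=p^2+|\dot Q|^2+|\dot N_a|^2 .$$
We have $|\dot{\mathsf M}_j|\le Cp$ and $|\ddot{\mathsf M}_j|_1\le Cp^2$. Such bounds are preserved by products of bounded matrices, because $|EE'|_1\le|E||E'|$. By the resolvent formula, they are also preserved by inverses and square roots of matrices with spectrum in $[c,C]$. Hence
$$|\dot Q_0|\le Cp,\qquad|\ddot T|_1\le Ch^2,\qquad|\dot T-K_X^{-1/2}\dot NK_Y^{-1/2}|\le C\delta h .$$
In particular, $h^2\le C(p^2+|\dot N|^2)$.

The Wishart terms, together with the Ricci curvature $(m_l-2)/4$ of $SO(m_l)$, contribute at least $cmp^2$ to $\ddot{\mathcal U}+\mathrm{Ric}$. The middle term of $\mathcal U$ contributes $O(kp^2)$. The second derivative of $-\log\det(I-T^tT)$ is at least $2|\dot T|^2-C\|T\||\ddot T|_1$. Altogether,
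$$\ddot{\mathcal U}+\mathrm{Ric}\ge cm(p^2+|\dot N|^2)-C(m\delta+k)h^2\ge c'mh^2,$$
once $\delta$ and then $\kappa_0$ are small. We now fix $\delta$. Direct differentiation also gives $\nabla_Q^2\,\mathcal U\preceq CmI$ and $\|\nabla_Q\,\mathcal U\|\le Cm\delta$.

*Step 3: the marginal.* On $\mathcal B$, put $\Psi(Q)=-\log\int_\Omega e^{-\mathcal U}$. This function is invariant. Its second derivative in a direction is $\mathbb E\,\partial^2\mathcal U-\operatorname{Var}(\partial\,\mathcal U)$, computed under the conditional law on $\Omega$. By (K1), this is at least the mean of a Schur complement of $\nabla^2\mathcal U+\mathrm{Ric}$. Step 2 therefore gives
$$cmI\preceq\nabla^2\Psi\preceq CmI,\qquad\|\nabla\Psi\|\le Cm\delta .$$

*Step 4: extension.* Let $\mathcal B'$ be the ball of radius $\delta/2$ with the same centre as $\mathcal B$. Put $\psi=\Psi-\frac{cm}2|Q-q_0I|^2$, and let $M$ be a large multiple of $m$. For $Q_1,Q_2\in\mathcal B'$, the gradient bound shows that
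$$Q'=Q_1-\frac{\nabla\psi(Q_1)-\nabla\psi(Q_2)}M$$
lies in $\mathcal B$. So
$$\psi(Q_2)+\langle\nabla\psi(Q_2),Q'-Q_2\rangle\le\psi(Q')\le\psi(Q_1)+\langle\nabla\psi(Q_1),Q'-Q_1\rangle+\tfrac M2|Q'-Q_1|^2 .$$
Rearranged, this is the hypothesis of (K4) on $\mathcal B'$. Extend $\psi$, average over conjugations, restore the quadratic term and normalise. We obtain an invariant density $e^{-\tilde\Psi}$ with the required Hessian bounds.

Conditioned on $\mathcal B'$, this density is the law of $Q$ given $\Omega\cap\{Q\in\mathcal B'\}$. By (K5), the event $\Omega\cap\{\|Q-q_0I\|\le\delta/20\}$ has probability at least $1-Ce^{-cm}$. So the conditional mean is within $\delta/10$ of $q_0I$.

For both the conditioned and the full density, the mean and the mode are multiples of $I$. By (K1), they differ by $O(\sqrt\kappa)$ in operator norm. The conditioned mode is therefore interior to $\mathcal B'$, and so it is the global mode. Hence $|\tilde q-q_0|\le\delta/4$.

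Gaussian concentration and a net now give $\mathbb P(\tilde Q\notin\mathcal B')\le2\cdot9^ke^{-cm}$. The laws of $Q$ and $\tilde Q$ are thus within $Ce^{-c'm}$ in total variation, which provides the coupling. ∎

### A.6. The diagonal elements of $Q$

**Lemma A.9.** *Uniformly for $x\in\mathcal J$ and $0\le t\le t_0$,*
$$\log\mathbb E\,e^{nt\tilde Q_{11}/2}=\frac n2\int_0^t\mathcal R(x,w)\,dw+O(1).$$

*Proof. Reduction to order one.* In each group, let $W'$ be the Schur complement of $W$ that eliminates the coordinates $2,\dots,k$. It is an invariant matrix of size $n+1$. Put $\alpha=W'_{11}$ and $\beta=(W'^2)_{11}$.

Block elimination shows that $(A^{-1})_{11}=1/\alpha$. It also shows that the first column of $R$ is the first column of $W'$, without its top entry, divided by $\alpha$. The squared length of this column is $\beta/\alpha^2-1$. Hence
$$Q_{11}=q(x,\alpha_X,\beta_X,\alpha_Y,\beta_Y,\rho),$$
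where $\rho$ is the cosine of the angle between two independent uniform directions in $\mathbb R^n$. It is independent of the other four variables and of the spectra of the $W'_\bullet$.

Let $\nu'$ be the pair of these spectral distributions, and put $\Delta=1+n\operatorname{dist}(\nu',\bar\nu)$. The spectra of $W'$ and $S$ interlace. So $\Delta\le Ck$, and $\mathbb P(\Delta>u)\le Ce^{-cu}$ by Lemma A.7.

Condition on the eigenvalues $\ell_i$ of the two matrices $W'$. Then $Q_{11}$ has the law of $\mathsf q(\mathsf y)$, for a vector $\mathsf y\in\mathbb R^8$ built from independent $\chi_1^2$ variables $\chi_i$. Each group contributes the three coordinates $\mathsf y_j=n^{-1}\sum_i\ell_i^j\chi_i$, $j=0,1,2$. The last two coordinates $\mathsf y_\pm$ are independent copies of $\chi^2_{n-1}/n$. The function $\mathsf q$ is $q$ evaluated at
$$\alpha=\frac{\mathsf y_1}{\mathsf y_0},\qquad\beta=\frac{\mathsf y_2}{\mathsf y_0},\qquad\rho=\frac{\mathsf y_+-\mathsf y_-}{\mathsf y_++\mathsf y_-}.$$

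*The saddle point.* Take the solution $y(x,t)$ of (2.1) for $\bar\nu$, and set
$$\mathsf y^*=(1,\alpha_X,\beta_X,1,\alpha_Y,\beta_Y,1+\rho,1-\rho),\qquad\vartheta=t\nabla\mathsf q(\mathsf y^*),$$
$$\mathcal K(\vartheta)=-\sum_\bullet\int\log(1-\vartheta_{\bullet0}-\vartheta_{\bullet1}\ell-\vartheta_{\bullet2}\ell^2)\,d\bar\nu_\bullet-\sum_\pm\log(1-\vartheta_\pm).$$
The argument of the first logarithm is $1/p_\bullet$. Integrating the identity $p_\bullet\cdot(1/p_\bullet)=1$ and using (2.1) gives
$$\Big(\int p_\bullet\,d\bar\nu_\bullet-1\Big)(1-\vartheta_{\bullet0})=0 .$$
So $\int p_\bullet\,d\bar\nu_\bullet=1$. The last equation of (2.1) gives $(1-\vartheta_\pm)^{-1}=1\pm\rho$. Thus $\nabla\mathcal K(\vartheta)=\mathsf y^*$. It follows that
$$f(t)=t\,\mathsf q(\mathsf y^*)-\langle\vartheta,\mathsf y^*\rangle+\mathcal K(\vartheta)$$
satisfies $f(0)=0$ and $f'(t)=\mathsf q(\mathsf y^*)=\mathcal R(x,t)$.

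*The tilt.* Tilt the conditional law by $e^{n\langle\vartheta,\mathsf y\rangle/2}$. The logarithm of the normalising constant is $n\mathcal K(\vartheta)/2+O(t\Delta)$. The $\chi_i$ remain independent and are rescaled by bounded factors. The new mean of $\mathsf y$ is $\mathsf y^*+O(\Delta/n)$.

Let $\mathcal N=\{|\mathsf y-\mathsf y^*|\le c\}$, with $c$ so small that $\mathsf q$ has bounded second derivatives there. Taylor's formula gives
$$\mathbb E[e^{ntQ_{11}/2};\mathcal N\mid\nu']=e^{nf(t)/2+O(t\Delta)}\;\mathbb E_\vartheta\big[e^{O(tn|\mathsf y-\mathsf y^*|^2)};\mathcal N\big].$$
On $\mathcal N$, Bernstein's inequality gives Gaussian tails for $\sqrt n(\mathsf y-\mathbb E_\vartheta\mathsf y)$. So for small $t_0$ the last factor is $e^{O(1+t\Delta)}$. Averaging over $\nu'$, and using the exponential tail of $\Delta$, we get
$$\mathbb E[e^{ntQ_{11}/2};\mathcal N]=e^{nf(t)/2+O(1)}\ge ce^{-Ct_0m}.$$

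Finally, the event $\mathcal N^c\cup\{\tilde Q\ne Q\}$ has probability at most $Ce^{-cm}$. The entry $Q_{11}$ is bounded on $\mathcal N$, and $\mathbb Ee^{nt\tilde Q_{11}}\le e^{Ct_0m}$ by (K1). By the Cauchy–Schwarz inequality, replacing the left side above by $\mathbb Ee^{nt\tilde Q_{11}/2}$ changes it by at most $Ce^{Ct_0m-c'm}$. This is negligible for small $t_0$. ∎

### A.7. Proof of Theorem 2.1

By passing to subsequences, we may assume that $k$ is constant or tends to infinity. We first show that, for every sequence $x=x_m\in\mathcal J$,
$$\Big(\frac{\lambda_j(Q(x))-\mathsf e(x)}{\mathsf s(x)}\Big)_{j\le r}\ \text{ has the same limit law as }\ \big(\mathfrak a_j^{(k)}\big)_{j\le r}.\tag{A.15}$$

*The case $k\to\infty$.* By Lemma A.8, $H=(\tilde Q-\tilde qI)/\sqrt\kappa$ satisfies (A.3), with constants depending only on $b$. Let $s_0$ be the corresponding constant of Lemma A.6, and take $\kappa_0$ so small that $s_0\sqrt\kappa\le t_0$. Lemma A.9, with $t=s\sqrt\kappa$, gives the hypothesis on $F$ with
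$$\mathcal Z(s)=\frac{Z(x,s\sqrt\kappa)-\tilde q}{\sqrt\kappa}.$$
On $[1/s_0,s_0]$, the function $\mathcal Z''=2/s^3+O(\sqrt\kappa)$ is bounded below by a positive constant, and $\mathcal Z'''$ is bounded. Lemma A.6 applies, and $s_*\sqrt\kappa=t(x)$. Since $\mathcal Z''=\sqrt\kappa\,\partial_t^2Z$, its conclusion is (A.15).

*The case of constant $k$.* Use the representation in Step 1 of Lemma A.8. By the central limit theorem, the centred corner of $\phi(W)$, for a quadratic polynomial $\phi$, is asymptotically $(\kappa\operatorname{Var}\phi)^{1/2}G$. Similarly, $T+T^t$ is asymptotically $\sqrt{2\kappa}\,G$. The two corners and $T$ are independent.

Linearising $Q$ and using (A.1), we find that $(Q(x)-\mathcal R(x,0)I)/(\sigma_Q\sqrt\kappa)$ converges in law to $G$. With (A.2), this gives (A.15).

*Back to the residual spikes.* For fixed $w\in\mathbb R$, put
$$\zeta_j(w)=\frac{\lambda_j(Q(\mu+\sigma w))}{\mathsf s(\mu)}+w .$$
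By Lemma A.1, $\mathsf e(\mu+\sigma w)=-w\,\mathsf s(\mu)+O(\sigma^2)$ and $\mathsf s(\mu+\sigma w)\sim\mathsf s(\mu)$. So $(\zeta_j(w))_{j\le r}$ has the limit law in (A.15), whatever the value of $w$.

We also have $Q(\mu+\sigma w)=Q(\mu)+\sigma wQ'(\mu)+O_p(\sigma^2)$ in operator norm. The sum of the $j$ largest eigenvalues is a convex function of a matrix. Hence $\sum_{i\le j}\zeta_i(w)=\varphi(w)+o_p(1)$, for a random convex function $\varphi$. For $M\ge|w|$,
$$|\varphi(w)-\varphi(0)|\le\frac{|w|}M\max_\pm|\varphi(\pm M)-\varphi(0)| .$$
The limit laws of $\varphi(\pm M)$ do not depend on $M$. Letting $m\to\infty$ and then $M\to\infty$ shows that $\zeta_j(w)-\zeta_j(0)\to0$ in probability.

By Lemma A.7, the event $\{\lambda_j^0\le\mu+\sigma w_j,\ j\le r\}$ equals $\{\zeta_j(w_j)\le w_j,\ j\le r\}$. So $((\lambda_j^0-\mu)/\sigma)_{j\le r}$ has the limit law in (A.15).

The assumption on $\theta$ gives $\varepsilon=o(\sigma)$. By Lemmas A.1 and A.7,
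$$\hat\lambda_j-\lambda_j^0=o_p(\sigma),\qquad\hat\mu-\mu=o_p(\sigma),\qquad\hat\sigma/\sigma=1+o_p(1).$$
The limiting distribution functions are continuous, so the convergence is uniform in $w$. Exchanging $X$ and $Y$ inverts the eigenvalues $\hat\lambda_j$, which gives the statement for the smallest residual spikes. ∎

## References

Aggarwal, A. and Huang, J. (2023). Edge rigidity of Dyson Brownian motion with general initial data. arXiv:2308.04236.

Alt, J., Erdős, L., Krüger, T. and Schröder, D. (2020). Correlated random matrices: band rigidity and edge universality. *Ann. Probab.* 48.

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.

Azagra, D., Le Gruyer, E. and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274. arXiv:1706.02235.

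Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Bao, Z., Ding, X., Wang, J. and Wang, K. (2022). Statistical inference for principal components of spiked covariance matrices. *Ann. Statist.* 50.

Bourgade, P., Erdős, L. and Yau, H.-T. (2014). Edge universality of beta ensembles. *Comm. Math. Phys.* 332.

Bourgade, P. and Huang, J. (2026). Loop equations characterize random matrix statistics. arXiv:2607.07617.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Dallaporta, S. (2012). Eigenvalue variance bounds for Wigner and covariance random matrices. arXiv:1203.1597.

Ding, X. and Ji, H. C. (2023). Spiked multiplicative random matrices and principal components. arXiv:2302.13502.

Fan, J., Li, Y., Xia, N. and Zheng, X. (2024). Tests for principal eigenvalues and eigenvectors. arXiv:2405.06939.

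Figalli, A. and Guionnet, A. (2016). Universality in several-matrix models via approximate transport maps. *Acta Math.* 217.

Guionnet, A. and Maïda, M. (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222.

Han, X., Pan, G. and Zhang, B. (2016). The Tracy–Widom law for the largest eigenvalue of F type matrices. *Ann. Statist.* 44.

Jiang, T. and Ma, Y. (2017). Distances between random orthogonal matrices and independent normals. arXiv:1704.05205.

Johnstone, I. M. (2008). Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence. *Ann. Statist.* 36.

Kolesnikov, A. V. and Milman, E. (2017). Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.* 27.

Lam, T., Dörnemann, N. and Dette, H. (2025). A new two-sample test for covariance matrices in high dimensions: U-statistics meet leading eigenvalues. arXiv:2506.06550.

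Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. *Electron. J. Probab.* 15.

Lee, J. O. and Schnelli, K. (2015). Edge universality for deformed Wigner matrices. *Rev. Math. Phys.* 27.

Mariétan, R. and Morgenthaler, S. (2020a,b,c). Statistical applications of random matrix theory: comparison of two populations I, II, III. arXiv:2002.12741, 2002.12703, 2005.14524.

Xu, X., Wen, M. and Feng, L. (2026). Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models. arXiv:2609.37906.

Zhang, Z., Zheng, S., Pan, G. and Zhong, P. (2022). Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices. *Ann. Statist.* 50.
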